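# Iterations versus samples in optimised adaptive importance sampling: matching bounds for bounded initial weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimised adaptive importance samplers (OAIS) tune an exponential-family proposal to minimise $\rho$, the second moment of the importance weight. Akyildiz and Míguez showed that, after $t$ iterations with $N$ samples each, the expected excess of $\rho$ over its minimum $\rho^\star$ is $\mathcal O(1/\sqrt t)$, with constants that depend on the family. We study the best possible dependence on $t$ and $N$ in the worst case over exponential families, assuming that the initial unnormalised weight lies between $1$ and $K$.

Let $K\to\infty$, let $N=K^a$ with $a>2$ fixed, and allow up to $d$ parameters, where $\log^2K\le d\le K^{o(1)}$. For each fixed $t$, the minimax value of $\log(\mathbb E\rho/\rho^\star)$ is $(2/a)^t\log K$, up to a factor depending only on $a$. To reach $2\rho^\star$, $(1+o(1))\log\log K/\log(a/2)$ iterations are necessary and sufficient. The lower bound covers every algorithm that evaluates the target at $N$ points per iteration. The upper bound is attained by a convex method that samples from a reflection of the current proposal. Samplers that draw only from admissible proposals, as OAIS does, need $\exp(\Omega(\log^2K))$ evaluations to reach $2\rho^\star$ in the worst case, however these are divided among iterations.

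## 1 Introduction

Adaptive importance sampling (AIS) spends two resources: the number $N$ of target evaluations in an iteration, which can be made in parallel, and the number $t$ of iterations, which cannot. A standard measure of its progress is $\rho(\theta)=1+\chi^2(\pi\|q_\theta)$, which controls the mean squared error (MSE) of importance sampling with target $\pi$ and proposal $q_\theta$ (Agapiou et al., 2017). For exponential families, $\rho$ is convex (Ryu and Boyd, 2014). Akyildiz and Míguez (2021) used this fact to analyse stochastic gradient OAIS and obtained

$$
\mathbb E\rho(\bar\theta_t)-\rho^\star\le \frac{C_1}{\sqrt t}+\frac{C_2}{N\sqrt t}. \tag{1}
$$

Their constants involve the diameter of the parameter set and suprema of gradients and of fourth moments of the weights. The first term of (1) does not decrease with $N$. This raises the question of how far samples can replace iterations, and of what an iteration can achieve at best.

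Later work extends (1) to nonconvex problems (Akyildiz, 2022) and to adaptive optimisers (Perello and Akyildiz, 2023), again with problem-dependent constants. Guilmeau et al. (2022) obtain geometric rates for Rényi objectives with exact expectations, when the target belongs to the family or the divergence is Kullback–Leibler. On the negative side, Chatterjee and Diaconis (2018) and Block and Shetty (2026) give sample size requirements for a fixed proposal. Geffner and Domke (2021) show that particular gradient estimators have exponentially small signal-to-noise ratios. Ben Gal (2026) shows that rare contaminations make the variance of a given sampler expensive to certify. We know of no earlier lower bound on the number of iterations needed to minimise $\rho$.

In this work we assume that the initial unnormalised weight lies in $[1,K]$, and we consider the worst case over exponential families with at most $d$ parameters. We prove three results.

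1. For $\lambda\in(0,1)$, with about $dK^{2/\lambda}$ samples per iteration, one can multiply $\log(\mathbb E\rho/\rho^\star)$ by $\lambda$ at every iteration, down to a Monte Carlo error term. The bound depends on the problem only through $K$ and $d$ (Theorem 2).
2. For large $K$ and $d$ of order $t\log(tN)$, no algorithm has an essentially better contraction factor. In particular, the constant $2$ in the exponent is sharp (Theorem 3 and Corollary 1).
3. Samplers that draw only from admissible proposals gain at most a constant factor by iterating. With $n\ge\max(K^8,d^4)$ evaluations in total and $K\ge16$, their minimax value of $\log(\mathbb E\rho/\rho^\star)$ has order $\log^2K/\log n$ (Theorem 4 and Corollary 2).

Several ingredients have precedents. Sampling with the reflected parameter $-\theta$ is due to Lemaire and Pagès (2010), who used it to stabilise stochastic approximation. Jourdain and Lelong (2009) studied sample average minimisation of the variance. Restrained steps are familiar from Monte Carlo likelihood (Geyer and Thompson, 1992) and the cross-entropy method (Rubinstein and Kroese, 2004). Lemma 1 uses the offset symmetrisation of Liang et al. (2015). The main lower bound combines a chain revealed one link per round (Nisan and Wigderson, 1993; Nemirovski, 1994) with nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020). The new steps are an $L^1$–$L^p$ sampling inequality, which identifies how much damping is needed, and a construction showing that this amount cannot be reduced.

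Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 concludes. The proofs are in the Appendix.

### Notation

We write $[L]=\{1,\dots,L\}$, $x_+=\max(x,0)$ and $(\varphi,\mu)=\int\varphi\,\mathrm d\mu$, also for signed $\mu$. Measures and their densities share a symbol. Logarithms are natural.

## 2 Background

### 2.1 Importance sampling

Let $\pi=\Pi/Z_\pi$ be a target density on a space $\mathsf X$, where $\Pi$ can be evaluated. For a proposal $q_\theta$, define

$$
R(\theta)=\int\frac{\Pi^2}{q_\theta},\qquad \rho(\theta)=\frac{R(\theta)}{Z_\pi^2}\ge1 .
$$

Let $\pi^N_\theta$ be the self-normalised importance sampling approximation based on $N$ independent draws from $q_\theta$.

**Theorem 1** (Agapiou et al., 2017, Theorem 2.1). *For every bounded $\varphi$,*

$$
\mathbb E\big[((\varphi,\pi)-(\varphi,\pi^N_\theta))^2\big]\le 4\|\varphi\|_\infty^2\,\rho(\theta)/N .
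$$

**Remark 1.** Append to the state a fair sign, independent of everything else under the target and under all proposals, and let $\varphi$ be that sign. The unbiased estimator $N^{-1}\sum_i(\varphi\pi/q_\theta)(x^{(i)})$ then has MSE exactly $\rho(\theta)/N$. Hence our lower bounds on $\mathbb E\rho$ also bound its actual MSE, for every $N$. For the self-normalised estimator, they bound the asymptotic variance. □

### 2.2 AIS with exponential family proposals

We place the initial parameter at the origin and write

$$
q_\theta(x)=\exp\big(\theta^\top T(x)-A(\theta)\big)\,q_0(x),\qquad T:\mathsf X\to\mathbb R^d .
$$

The *admissible* proposals are those with $\theta\in\Theta$.

**Assumption 1.** The set $\Theta$ is compact and convex and contains $0$. The function $A$ is finite on a neighbourhood of $\Theta\cup(-\Theta)$.

**Assumption 2.** The initial weight $W=\Pi/q_0$ satisfies $1\le W\le K$.

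Assumption 2 holds, for example, when $q_0$ is a prior and the log-likelihood is bounded, after rescaling the likelihood. We have

$$
R(\theta)=e^{A(\theta)}\,(W^2e^{-\theta^\top T},q_0)=e^{A(\theta)+A(-\theta)}\,(W^2,q_{-\theta}). \tag{2}
$$

Thus finiteness of $A$ on $-\Theta$ is necessary for $\rho$ to be finite on $\Theta$. The first expression and Hölder's inequality show that $\log\rho$ is convex. Let $\theta^\star$ minimise $\rho$ on $\Theta$, and put $\rho^\star=\rho(\theta^\star)$. Assumption 2 gives $\rho(0)\le K$.

### 2.3 Adaptation schemes

A *$(t,N)$-scheme* knows $K$ and the family $(q_0,T,\Theta)$. In each of $t$ iterations it chooses $N$ points, using internal randomness and the answers from earlier iterations, and learns $\Pi$ at those points. It then returns $\hat\theta\in\Theta$. Its computations are unrestricted.

A scheme is *parametric* if, in each iteration, the points are independent draws from an admissible proposal selected using the past. Algorithms 1–3 of Akyildiz and Míguez (2021), with updates computed from the samples, are parametric. Their Algorithm 3 draws two batches per step, which we count as two iterations.

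The minimax loss is

$$
\mathcal E(t,N)=\sup_{\text{families}}\ \inf_{(t,N)\text{-schemes}}\ \sup_{\Pi}\ \log\frac{\mathbb E\rho(\hat\theta)}{\rho^\star}.
$$

Here families have at most $d$ parameters and satisfy Assumption 1, and targets satisfy Assumption 2. We write $\mathcal E_{\rm par}(t,N)$ when the infimum is restricted to parametric schemes.

## 3 Algorithm

Identity (2) suggests estimating $R$ with samples from $q_{-\theta}$, because the integrand $W^2$ is then bounded. We also write $W^2=1+(W^2-1)$ and integrate the constant part exactly.

> **Algorithm 1** (Reflected OAIS). Fix $\lambda\in(0,1)$ and set $\theta_0=0$. For $t\ge1$:
>
> 1. Draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from $q_{-\theta_{t-1}}$, and evaluate $W$ at these points.
> 2. Form
> $$\widehat R_t(\theta)=e^{A(\theta)}\Big[e^{A(-\theta)}+\frac{e^{A(-\theta_{t-1})}}N\sum_{i=1}^N\big(W^2(x_t^{(i)})-1\big)\,e^{(\theta_{t-1}-\theta)^\top T(x_t^{(i)})}\Big].$$
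> 3. Find a minimiser $\theta_t'$ of $\widehat R_t$ on $\Theta$.
> 4. Set $\theta_t=\lambda\theta_{t-1}+(1-\lambda)\theta_t'$.

Given the past, $\widehat R_t(\theta)$ is unbiased for $R(\theta)$ at every $\theta\in\Theta$. It is also log-convex, so step 3 is a convex program, and solving it needs no further target evaluations. The final estimate of $(\varphi,\pi)$ uses $N$ fresh draws from $q_{\theta_t}$.

## 4 Analysis

### 4.1 Convergence rate with reflected proposals

The role of the damping can be seen informally. A sample misses sets of probability below $1/N$, and $\widehat R_t$ may understate their contribution by a factor $K^2$. By Hölder's inequality, step 4 discounts such sets by $N^{-\lambda}$. The two effects balance at $N=K^{2/\lambda}$.

To make this precise, let $P$ be a probability measure on $\mathsf X$, and let $P_N$ be the empirical measure of $N$ independent draws from it. Set

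$$
p=\frac1{1-\lambda},\qquad M=K^{2/(p-1)},\qquad B=K^2M=K^{2/\lambda},\qquad \xi=W^2-1 .
$$

Let $\mathcal R$ be the set of functions $r=e^{c+\vartheta^\top T}$ with $(c,\vartheta)\in\mathbb R^{d+1}$. Define

$$
h_r=\frac{\xi\,(\min(r,M)-1)}{B},\qquad
\Delta=\sup_{r\in\mathcal R}\Big\{(h_r,P-P_N)-\frac\lambda2(h_r^2,P_N)\Big\}.
$$

Taking $r=1$ shows that $\Delta\ge0$.

**Lemma 1.** *Under Assumption 2, $\mathbb E\,e^{\lambda N\Delta/8}\le N^{8d}$ for all $N\ge2$.*

*Proof.* See Appendix A.1. □

**Lemma 2.** *Let Assumption 2 hold. Let $\mu=W^2P$ and $\hat\mu=P+\xi P_N$, with total masses $z$ and $\hat z$. Then, for all $r\in\mathcal R$,*

$$
\frac{(r,\mu)}z\le(1+B\Delta)\left(\frac{(r^p,\hat\mu)}{\hat z}\right)^{1/p}.
$$

*Proof.* See Appendix A.2. □

Lemma 2 holds for the whole unbounded class $\mathcal R$. This is why no diameter, smoothness or moment constant appears in the next result.

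**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\lambda\in(0,1)$, and let $N\ge16K^{2/\lambda}/\lambda^2$. For all $t\ge1$, Algorithm 1 satisfies*

$$
\log\frac{\mathbb E\rho(\theta_t)}{\rho^\star}\le e_{t,N}:=\lambda^t\log K+\frac{66\,K^{2/\lambda}\,d\log N}{\lambda(1-\lambda)N}. \tag{3}
$$

*Consequently, for bounded $\varphi$, the MSE of $(\varphi,\pi^N_{\theta_t})$ is at most $4\|\varphi\|_\infty^2\,\rho^\star\exp(e_{t,N})/N$.*

*Proof.* See Appendix A.3. □

**Remark 2.** Take $\lambda=1/2$ and $t=\lceil\log_2N\rceil$. With $n=tN$ evaluations in total, (3) is $\mathcal O(K^4d\log^2 n/n)$. For fixed $N$, (1) is of order $1/\sqrt n$. The hypotheses differ: we need the two-sided bound on $W$, but no fourth moments of the adapted weights. □

### 4.2 Lower bound for arbitrary schemes

Our main result is that the contraction factor $2\log K/\log N$ cannot be improved.

**Theorem 3.** *For each $\varepsilon\in(0,1]$ there are constants $K_\varepsilon$ and $C_\varepsilon$ with the following property. Let $K\ge K_\varepsilon$ and $t,N\ge1$, and put*

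$$
\delta=\frac{(2-\varepsilon)\log K}{\log(4tN)} .
$$

*There is a family on a finite space, with at most $C_\varepsilon\,t\log(4tN)$ parameters, and a finite set of targets such that:*

*(i) Assumptions 1 and 2 hold. The targets have a common normalising constant, and each has $\rho^\star\le2$ and $\rho(0)\ge K/5$.*

*(ii) For every $(t,N)$-scheme, one of these targets gives*

$$
\mathbb E\log\frac{\rho(\hat\theta)}{\rho^\star}\ \ge\ \frac{\log K}{300}\cdot\frac{\delta^t}{1+\delta+\dots+\delta^t}. \tag{4}
$$

*Proof.* See Appendix A.4. □

By Jensen's inequality, (4) also bounds $\log(\mathbb E\rho(\hat\theta)/\rho^\star)$.

The construction has $t+1$ levels. The weights on each level identify which of $4tN$ groups matters on the next, so a scheme typically uncovers one level per iteration. Fitting a level lowers $\log\rho$ at a rate of about $2\log K$ per unit of its mass under $\pi^2/q_\theta$. It also raises the contribution of the next level, at a rate of about $\log(4tN)$ per unit mass. The masses can therefore have ratio $\delta$ while the optimum still depends on every level.

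**Corollary 1.** *(a) Fix $a>2$. Let $K\to\infty$, $N=\lceil K^a\rceil$ and $\log^2K\le d\le K^{o(1)}$. For each fixed $t$,*

$$
\frac{1-2/a}{300}\Big(\frac2a\Big)^t-o(1)\le\frac{\mathcal E(t,N)}{\log K}\le\Big(\frac2a\Big)^t+o(1).
$$

*The least $t$ for which $\mathcal E(t,N)\le\log2$ is*

$$
(1+o(1))\,\frac{\log\log K}{\log(a/2)} .
$$

*(b) Fix $\kappa\in(0,1)$ and $K\ge K_1$, where $K_1$ is the constant of Theorem 3 for $\varepsilon=1$. Let $N\to\infty$ and $\log^2N\le d\le N^{o(1)}$. The least $t$ for which $\mathcal E(t,N)\le N^{-\kappa}$ is*

$$
(\kappa+o(1))\,\frac{\log N}{\log\log N}.
$$

*Algorithm 1 attains all the upper bounds.*

*Proof.* See Appendix A.5. □

**Remark 3.** If $4tN\le K^{2-2\varepsilon}$, then $\delta>1$ and the last fraction in (4) is at least $1-1/\delta\ge\varepsilon/2$. Every scheme then loses a factor $K^{\varepsilon/600}$ on some target. This explains the condition $a>2$. □

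**Remark 4.** A finite space can be replaced by an interval with piecewise constant densities. The examples in Theorems 3 and 4 therefore fit the setting of Akyildiz and Míguez (2021) and satisfy their Assumptions 1–4. Since the targets in each example share $Z_\pi$, the bounds also hold when $\pi$ itself can be evaluated. There is no conflict with (1), because the family, and with it $C_1$ and $C_2$, depends on the budget. □

### 4.3 Lower bound for parametric schemes

The reflected proposals need not be admissible. We now show that restricting a scheme to admissible proposals is costly, even with one parameter.

**Theorem 4.** *Let $K>4$ and $n\ge K^2$. There are a one-parameter family on four points and two targets with the same normalising constant, satisfying Assumptions 1 and 2, such that every parametric scheme with $tN\le n$ has, on one of the targets,*

$$
\mathbb E\log\frac{\rho(\hat\theta)}{\rho^\star}\ge\frac{\log^2(K/4)}{10\log(10n)} .
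$$

*Proof.* See Appendix A.6. □

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for $K\ge16$ and $tN\ge\max(K^8,d^4)$,*

$$
c\,\frac{\log^2K}{\log(tN)}\le\mathcal E_{\rm par}(t,N)\le C\,\frac{\log^2K}{\log(tN)} .
$$

*Proof.* The lower bound is Theorem 4 with $n=tN$. For the upper bound, draw all $n$ points from $q_0$ and use them in one step of Algorithm 1, with $\lambda=4\log K/\log n\le1/2$. This scheme is parametric. Since $K^{2/\lambda}=\sqrt n$ and $n\ge2^{32}$, Theorem 2 applies. It gives the bound $4\log^2K/\log n+\mathcal O(n^{-1/4}\log^2n)$. □

**Remark 5.** By Theorem 4, a parametric scheme needs $\exp(\Omega(\log^2K))$ evaluations to guarantee $\mathbb E\rho\le2\rho^\star$. Hence no parametric scheme, whatever its optimiser, satisfies a bound like (1) with constants polynomial in $K$ and $d$. □

## 5 Conclusions

For initial weights in $[1,K]$, in the worst case over exponential families and in the regime of Corollary 1(a), an iteration with $N$ evaluations multiplies $\log(\mathbb E\rho/\rho^\star)$ by about $2\log K/\log N$ at best. The $1/\sqrt t$ decay of OAIS can therefore be replaced by a geometric one, but larger samples improve its ratio only logarithmically. Attaining this rate on every family requires evaluating the target at points that are not drawn from the admissible proposals.

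The results have limits. We have not determined the optimal Monte Carlo term in (3), nor the iteration complexity of arbitrary schemes in fixed dimension. Particular families may allow faster adaptation. The lower bounds concern second moments, and do not exclude good finite-sample behaviour of self-normalised or truncated estimators. It would also be useful to weaken Assumption 2.

## A Appendix

### A.1 Proof of Lemma 1

Write $h_r=(\xi/K^2)\,G(c+\vartheta^\top T)$, where $G(v)=(\min(e^v,M)-1)/M$. The function $G$ is continuous and nondecreasing, with range $(-1/M,1-1/M]$. Hence $|h_r|\le1$. By continuity, all suprema below can be taken over a countable set.

For $h=h_r$, let $\tilde h=h+\lambda h^2/4$, so that $|\tilde h|\le\frac54|h|$. Then

$$
(h,P-P_N)-\tfrac\lambda2(h^2,P_N)=(\tilde h,P-P_N)-\tfrac\lambda4(h^2,P+P_N).
$$

Let $(x_i)$ be the sample, $(x_i')$ an independent copy, and $(\epsilon_i)$ independent fair signs. Put $\tau=\lambda/8$. Jensen's inequality and the exchange of $x_i$ with $x_i'$ give $\mathbb Ee^{\tau N\Delta}\le\mathbb E\sup_he^{\tau S(h)}$, where

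$$
S(h)=\sum_{i=1}^N\Big[\epsilon_i\big(\tilde h(x_i')-\tilde h(x_i)\big)-\tfrac\lambda4\big(h(x_i')^2+h(x_i)^2\big)\Big].
$$

Condition on the $2N$ points. For fixed $h$, the inequality $\cosh u\le e^{u^2/2}$ yields

$$
\mathbb E_\epsilon\, e^{\tau\epsilon_i(\tilde h(x_i')-\tilde h(x_i))}\le e^{2\tau^2(h(x_i')^2+h(x_i)^2)} .
$$

Since $2\tau^2=\tau\lambda/4$, we obtain $\mathbb E_\epsilon e^{\tau S(h)}\le1$.

The range of $G$ contains $N$ multiples of $1/N$. For each such multiple $g$ and each of the $2N$ points $x$, the condition $G(c+\vartheta^\top T(x))\ge g$ defines a half-space of $\mathbb R^{d+1}$. By Sauer's lemma, these $2N^2$ half-spaces produce at most $(2N^2+1)^{d+1}$ membership patterns.

Choose one function for each pattern. Every $h$ is within $1/N$ of its representative at all $2N$ points. As $S$ is 2-Lipschitz in each of these $2N$ values, passing to the representative changes $S$ by at most $4$. Summing over representatives,

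$$
\mathbb Ee^{\tau N\Delta}\le e^{1/2}(2N^2+1)^{d+1}\le N^{8d}. \qquad\square
$$

### A.2 Proof of Lemma 2

We may assume $(r^p,\hat\mu)<\infty$. Since $\mathcal R$ is closed under positive scaling, we may also assume $(r^p,\hat\mu)=\hat z$. Define

$$
\psi(y)=\frac{y^p-1}p-(y-1)=\int_1^y(s^{p-1}-1)\,\mathrm ds\ \ge0 .
$$

The normalisation gives $(r-1,\hat\mu)=-(\psi(r),\hat\mu)$. Since $\mu-\hat\mu=\xi(P-P_N)$,

$$
(r,\mu)-z=(\xi(r-1),P-P_N)-(\psi(r),P)-(\xi\psi(r),P_N). \tag{5}
$$

Write $r-1=g+(r-M)_+$ with $g=\min(r,M)-1$. We treat the two parts separately.

For $s\ge M$ we have $s^{p-1}-1\ge K^2-1\ge\xi$. Thus $\psi(r)\ge\xi(r-M)_+$, and

$$
(\xi(r-M)_+,P-P_N)\le(\psi(r),P). \tag{6}
$$

For $0\le s\le M$ we have $|s^{p-1}-1|\ge\lambda|s-1|/M$. Indeed, $p-1\ge\lambda$, so $1-s^{p-1}\ge1-s^\lambda\ge\lambda(1-s)$ when $s\le1$. When $s\ge1$, we have $s^{p-1}-1\ge\lambda\log s\ge\lambda(s-1)/M$. Integrating gives $\psi(r)\ge\lambda g^2/(2M)$. As $\xi g=Bh_r$ and $\xi\le K^2$, it follows that

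$$
\xi\psi(r)\ge\tfrac\lambda2Bh_r^2. \tag{7}
$$

Substituting (6) and (7) in (5) gives $(r,\mu)-z\le B\Delta$. The claim follows because $z\ge1$. □

### A.3 Proof of Theorem 2

We need a bound on negative moments.

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be i.i.d. with values in $[1,K^2]$, and let $X=\sum_iY_i/(N\mathbb EY_1)$. For integers $1\le q\le N/(2K^2)$, we have $\mathbb EX^{-q}\le\exp(q(q+1)K^2/N)$.*

*Proof.* Put $Y=Y_1/\mathbb EY_1$. For $s\ge0$, let $m(s)$ be the mean of $Y$ under its law tilted by $e^{-sY}$. The tilted variance is $-m'(s)$. It is at most $K^2m(s)^2$, because $Y\le K^2m(s)$. Since $m(0)=1$, we get $m(s)\ge1/(1+K^2s)$.

Integrating, $\mathbb Ee^{-sX}\le(1+s/b)^{-b}$ with $b=N/K^2$. The right side is the Laplace transform of a gamma law with shape and rate $b$. The identity $x^{-q}=\int_0^\infty s^{q-1}e^{-sx}\,\mathrm ds/(q-1)!$ now gives

$$
\mathbb EX^{-q}\le\prod_{j=1}^q(1-j/b)^{-1}\le e^{q(q+1)/b}. \qquad\square
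$$

Condition on the first $t-1$ iterations and take $P=q_{-\theta_{t-1}}$. For all $\theta\in\Theta$,

$$
R(\theta)=e^{A(\theta)+A(-\theta_{t-1})}\big(e^{(\theta_{t-1}-\theta)^\top T},\mu\big).
$$

The same formula with $\hat\mu$ in place of $\mu$ gives $\widehat R_t(\theta)$.

Apply Lemma 2 to $r=e^{(\theta_{t-1}-\theta_t)^\top T}$, for which $r^p=e^{(\theta_{t-1}-\theta_t')^\top T}$. Together with $A(\theta_t)\le\lambda A(\theta_{t-1})+(1-\lambda)A(\theta_t')$, this gives

$$
R(\theta_t)\le e^{B\Delta}\,R(\theta_{t-1})^\lambda\,\big(\widehat R_t(\theta_t')\,z/\hat z\big)^{1-\lambda}.
$$

Let $X=\hat z/z=(W^2,P_N)/(W^2,P)$ and $U=\widehat R_t(\theta^\star)/R(\theta^\star)$, so that $\mathbb EU=1$. Since $\theta_t'$ minimises $\widehat R_t$,

$$
\frac{\rho(\theta_t)}{\rho^\star}\le\Big(\frac{\rho(\theta_{t-1})}{\rho^\star}\Big)^\lambda\,U^{1-\lambda}X^{-(1-\lambda)}e^{B\Delta}. \tag{8}
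$$

By Hölder's inequality with exponents $1/(1-\lambda)$, $2/\lambda$ and $2/\lambda$, the product of the last three factors has conditional mean at most

$$
\|X^{-(1-\lambda)}\|_{2/\lambda}\,\|e^{B\Delta}\|_{2/\lambda}.
$$

The hypothesis on $N$ allows $q=\lceil2/\lambda\rceil$ in Lemma 3. By monotonicity of moments, the first norm is at most $\exp(4K^2/(\lambda N))$. The hypothesis also gives $2B/\lambda\le\lambda N/8$. By Jensen's inequality and Lemma 1, the second norm is at most

$$
\big(\mathbb Ee^{\lambda N\Delta/8}\big)^{8B/(\lambda N)}\le\exp\Big(\frac{64Bd\log N}{\lambda N}\Big).
$$

Since $K^2\le B$ and $\log N\ge2$, the product of the norms is at most $e^\zeta$, where $\zeta=66Bd\log N/(\lambda N)$.

Let $L_t=\log(\mathbb E\rho(\theta_t)/\rho^\star)$. Taking full expectations in (8) and using concavity of $y\mapsto y^\lambda$, we obtain $L_t\le\lambda L_{t-1}+\zeta$. As $L_0\le\log K$, this proves (3). The MSE bound follows from Theorem 1, applied conditionally on $\theta_t$. □

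### A.4 Proof of Theorem 3

**Constants.** Let $Q=\lceil200/\varepsilon\rceil$ and $K_\varepsilon=Q^{4/\varepsilon}$. Put

$$
\eta=\frac2Q,\qquad n=4tN,\qquad J=\lceil6Q\log n\rceil,\qquad \ell=2\log\frac KQ,\qquad\gamma=\frac{\log n}{1-\eta}.
$$

Then $\eta\le1/100$ and $\ell\ge2(1-\varepsilon/4)\log K\ge\log K$. Also $(1-24\eta)(1-\eta)\ge1-\varepsilon/4$. Hence

$$
\gamma\delta\le(1-24\eta)\ell. \tag{9}
$$

For $0\le s\le t$, let $m_s=\delta^s/(20\sum_{j=0}^t\delta^j)$, so that $\sum_sm_s=1/20$.

There is a set $\mathcal U\subset[Q]^J$ of $n$ words in which distinct words agree in at most $\eta J$ positions. Indeed, by Chernoff's bound, two uniform random words violate this condition with probability at most $e^{-J/(3Q)}\le n^{-2}$, and a union bound applies.

**The family.** The space consists of two points $\circ$ and $\bullet$, and of *levels* $s=0,\dots,t$. Level $s$ consists of the points $(s,y,i,c)$ with $i\in[J]$ and $c\in[Q]$. The label $y$ ranges over $\mathcal U$ if $s\ge1$, and takes a single value $*$ if $s=0$.

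Let $q_0$ be proportional to the weights

$$
\beta(\circ)=1,\qquad\beta(\bullet)=\frac1K,\qquad\beta(0,*,i,c)=\frac{m_0}{JK^2},\qquad\beta(s,y,i,c)=\frac{m_se^{-\gamma}}{JK^2}\quad(s\ge1).
$$

The parameter has coordinates $\theta[s,i,c]$. Their number is $(t+1)JQ\le14Q^2t\log n$. For $v=(v_0,\dots,v_t)\in\mathcal U^{t+1}$, let $\theta^v[s,i,c]=\mathbf 1\{v_{s,i}=c\}$. Let $\Theta$ be the convex hull of $0$ and all the $\theta^v$.

The linear form

$$
\alpha_s(\theta,y)=\frac1J\sum_{i=1}^J\theta[s,i,y_i]
$$

takes values in $[0,1]$ on $\Theta$. At $\theta^v$ it is the fraction of positions in which $v_s$ and $y$ agree. We specify $T$ through $f_\theta=\theta^\top T$:

$$
f_\theta(\circ)=0,\qquad f_\theta(\bullet)=\log(K/4)\sum_c\theta[0,1,c],
$$

$$
f_\theta(s,y,i,c)=-\gamma\,\alpha_{s-1}(\theta,y)-\ell\sum_{c'\ne c}\theta[s,i,c'],
$$

where $\alpha_{-1}=0$.

**The targets.** For $u\in\mathcal U^{t+1}$, put $u_{-1}=*$. Call the $J$ points $(s,u_{s-1},i,u_{s,i})$, $i\in[J]$, the *marked* points of level $s$. Let $W_u=K$ at $\bullet$ and at all marked points, and $W_u=1$ elsewhere. Set $\Pi_u=W_uq_0$. Since $\beta$ is constant on each level, the normalising constant does not depend on $u$. Assumptions 1 and 2 hold.

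**Step 1: masses at $\theta^u$.** Fix $u$ and write $f=f_{\theta^u}$. Define the measures

$$
\mu_+=e^f\beta,\qquad\mu_-=W_u^2e^{-f}\beta,
$$

with total masses $Z_+$ and $Z_-$. At $(\circ,\bullet)$ they take the values $(1,1/4)$ and $(1,4)$, respectively. On level $s$, the masses under $\mu_-$ are as follows.

- Each marked point has mass $m_s/J$.
- Each of the $J(Q-1)$ unmarked points with $y=u_{s-1}$ has mass $m_se^\ell/(JK^2)=m_s/(JQ^2)$.
- Each of the at most $nJQ$ other points has mass at most $m_se^{-(1-\eta)\gamma}/(JQ^2)=m_s/(nJQ^2)$.

So the unmarked points of level $s$ have total $\mu_-$-mass at most $\eta m_s$.

Since $f\le0$ on the levels, $\mu_+\le\mu_-/W_u^2$ there. Hence level $s$ has $\mu_+$-mass at most $m_s/K^2+\eta m_s\le2\eta m_s$. It follows that

$$
1.25\le Z_+\le1.26,\qquad 5\le Z_-\le5.1 .
$$

On the levels we also have $W_u\beta\le\mu_-$, so $2\le(W_u,\beta)\le2.1$. Therefore

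$$
\rho(\theta^u)=\frac{Z_+Z_-}{(W_u,\beta)^2}\le2,\qquad\rho(0)=\frac{(1,\beta)(W_u^2,\beta)}{(W_u,\beta)^2}\ge\frac K5 .
$$

This proves (i).

**Step 2: the cost of missing the last word.** Let $\sigma=\mu_--(Z_-/Z_+)\mu_+$. The tangent inequality for the convex function $\log\rho$ at $\theta^u$ reads

$$
\log\rho(\theta)-\log\rho(\theta^u)\ge(f-f_\theta,\sigma)/Z_- . \tag{10}
$$

As $Z_-/Z_+\le5$, we have $\sigma(\bullet)\ge11/4$. By Step 1, on level $s$ the measure $\sigma$ is the sum of a mass $m_s/J$ at each marked point and a signed remainder of total absolute mass at most $11\eta m_s$. We claim that

$$
(f-f_\theta,\sigma)\ge\tfrac34\,\ell m_t\,\big(1-\alpha_t(\theta,u_t)\big)\qquad\text{for all }\theta\in\Theta. \tag{11}
$$

Both sides are affine in $\theta$, so it suffices to check $\theta=0$ and $\theta=\theta^v$.

Let $\theta=0$. We have $\log(K/4)\ge\ell/2$, and (9) gives $\gamma m_s\le\ell m_{s-1}$. Hence

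$$
(f,\sigma)\ge\tfrac{11}4\log\tfrac K4-(1+11\eta)\Big(\ell\sum_{s\ge0}m_s+\gamma\sum_{s\ge1}m_s\Big)\ge\tfrac{11}8\ell-\tfrac18\ell\ge\ell ,
$$

which implies (11) in this case.

Let $\theta=\theta^v$. Each index $s$ with $v_s\ne u_s$ contributes up to two terms to $f-f_\theta$, and the other indices contribute nothing.

The first term is $\ell(\mathbf 1\{v_{s,i}\ne c\}-\mathbf 1\{u_{s,i}\ne c\})$, supported on level $s$. It is bounded by $\ell$ in absolute value. It equals $\ell$ on at least $(1-\eta)J$ marked points and vanishes on the other marked points. Its $\sigma$-integral is therefore at least $(1-12\eta)\ell m_s$.

The second term is present only if $s<t$. It is supported on level $s+1$ and bounded by $\gamma$ in absolute value. By (9), its $\sigma$-integral is at least

$$
-(1+11\eta)\gamma m_{s+1}\ge-(1+11\eta)(1-24\eta)\ell m_s\ge-(1-12\eta)\ell m_s .
$$

Thus each $s<t$ contributes a nonnegative amount. If $v_t\ne u_t$, the index $t$ contributes at least $\frac34\ell m_t$. If $v_t=u_t$, the right side of (11) is zero. This proves (11).

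By (10) and (11), $\theta^u$ minimises $\rho$ on $\Theta$, and

$$
\log\frac{\rho(\theta)}{\rho^\star}\ge\frac{\ell m_t}7\big(1-\alpha_t(\theta,u_t)\big). \tag{12}
$$

**Step 3: the last word stays hidden.** Draw $u_0,\dots,u_t$ independently and uniformly from $\mathcal U$. Consider a fictitious run of the scheme, with the same internal randomness, in which iteration $k$ is answered as if levels $s\ge k$ had no marked points. If these answers are inconsistent, let the scheme continue by an arbitrary fixed rule.

The answers in iteration $k$ use only $u_0,\dots,u_{k-1}$. Hence the queries in iteration $k$ are independent of $(u_{k-1},\dots,u_t)$, and the output $\tilde\theta$ is independent of $u_t$.

A query in iteration $k$ gets a wrong answer only if it has the form $(s,u_{s-1},i,c)$ with $s\ge k$. By independence, this has probability at most $1/n$. So the real and fictitious runs agree with probability at least $1-tN/n=3/4$.

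For fixed $\theta\in\Theta$ we have $\mathbb E\alpha_t(\theta,u_t)\le\eta+1/n$, as one checks at $0$ and at each $\theta^v$. Since $n\ge4$,

$$
\mathbb E\big[1-\alpha_t(\hat\theta,u_t)\big]\ge1-\tfrac14-\eta-\tfrac1n\ge0.49 .
$$

By (12), the average over $u$ of $\mathbb E\log(\rho(\hat\theta)/\rho^\star)$ is at least $0.07\,\ell m_t$. Since $\ell\ge\log K$ and $0.07/20>1/300$, some $u$ satisfies (4). □

### A.5 Proof of Corollary 1

(a) Fix $\lambda\in(2/a,1)$. For large $K$, Theorem 2 applies and its second term is $K^{2/\lambda-a+o(1)}\to0$. Thus $\mathcal E(t,N)\le\lambda^t\log K+o(1)$, uniformly in $t$. Letting $\lambda\downarrow2/a$ gives both upper bounds.

For the lower bounds, fix $\varepsilon$ and consider $t=\mathcal O(\log\log K)$. The family of Theorem 3 has $\mathcal O(\log K\log\log K)$ parameters, which is at most $d$ for large $K$. Uniformly over these $t$, we have $\delta\to(2-\varepsilon)/a<1$. By (4),

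$$
\mathcal E(t,N)\ge(1-\delta)\,\delta^t\,\log K/300. \tag{13}
$$

This exceeds $\log2$ whenever $t\log(1/\delta)\le\log\log K-C$, for a constant $C$ depending only on $a$. Letting $\varepsilon\downarrow0$ gives both lower bounds.

(b) Take $\lambda=4\log K/((1-\kappa)\log N)$. Then $K^{2/\lambda}=N^{(1-\kappa)/2}$, so Theorem 2 applies for large $N$ and its second term is $o(N^{-\kappa})$. Since $\log(1/\lambda)=(1+o(1))\log\log N$, the stated number of iterations suffices.

Conversely, let $t\le\log N/\log\log N$ and $\varepsilon=1$. The family of Theorem 3 has $o(\log^2N)$ parameters, and $\log(1/\delta)=(1+o(1))\log\log N$ uniformly in $t$. By (13), $\mathcal E(t,N)\le N^{-\kappa}$ forces $t\ge(\kappa-o(1))\log N/\log\log N$. □

### A.6 Proof of Theorem 4

Put $\ell=\log(K/4)$, $\gamma=\log(10n)\ge2\ell$ and $b=(\ell/\gamma)e^{-\gamma}\le1/(10n)$. On four points, take

$$
q_0\propto(1,\,1/K,\,b,\,b),\qquad T=(0,\,\ell,\,-\gamma,\,0),\qquad\Theta=[0,1].
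$$

The targets have weights $W_1=(1,K,1,K)$ and $W_2=(1,K,K,1)$, so their normalising constants agree. Let $F_j=\log\rho$ for target $j$. By (2),

$$
F_j'(\theta)=(T,q_\theta)-(T,\nu_{j,\theta}),\qquad\text{where }\nu_{j,\theta}\propto W_j^2e^{-\theta T}q_0 .
$$

At $\theta=1$ we have $(T,q_1)\le\ell/5$ and $\nu_{1,1}\propto(1,4,\ell/\gamma,K^2b)$. These weights sum to at most $6$, so $(T,\nu_{1,1})\ge3\ell/6$. Thus $F_1'(1)\le-0.3\,\ell$.

At $\bar\theta=1-\ell/\gamma$ we have $(T,q_{\bar\theta})\ge-\gamma b\ge-\ell/5$. Also $\nu_{2,\bar\theta}\propto(1,w,4K\ell/\gamma,b)$ for some $w\le K$. These weights sum to at most $6K$, so $(T,\nu_{2,\bar\theta})\le-3K\ell/(6K)$. Thus $F_2'(\bar\theta)\ge0.3\,\ell$.

By convexity, for every $\theta\in\Theta$,

$$
\sum_{j=1}^2\big(F_j(\theta)-\min_\Theta F_j\big)\ge0.3\,\ell(1-\theta)+0.3\,\ell(\theta-\bar\theta)=0.3\,\ell^2/\gamma .
$$

Every admissible proposal gives the last two points total probability at most $2b\le1/(5n)$. Run a parametric scheme on both targets with the same randomness. With probability at least $4/5$ it never draws either point, and then the two outputs coincide. The two expected excesses therefore sum to at least $0.24\,\ell^2/\gamma$, so one of them is at least $\ell^2/(10\gamma)$. □
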